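\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\OO{\mathcal{O}}
\def\BB{\mathcal{B}}
\def\FF{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for the Trainable Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-linear Trainable Optimizer (TO) of Wang and Klabjan fits an affine model of the full gradient while it trains the weights. Their main theorem states that, for strongly convex losses, the weights and the gradient estimate both have mean squared error $\OO(1/t)$. We give a short, self-contained proof. It adds two one-step inequalities in which the squared step length appears with opposite signs, which leaves a single scalar recursion. The proof gives explicit constants, and it removes from the hypothesis on the learning rates a term that is quadratic in the condition number.
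\end{abstract}

\section{Introduction}

Stochastic gradient methods minimize a loss $F(w)=\frac1N\sum_{i=1}^N f_i(w)$, $w\in\RR^d$, using only gradients of the mini-batch losses $F^\BB=\frac1{|\BB|}\sum_{i\in\BB}f_i$. The pseudo-linear TO of \citet{wang2025} moves the weights $w_t$ against a learned estimate $\widehat G_t=A_tw_t+b_t$ of the full gradient. Their main result (their Theorem~3.4) concerns a $c$-strongly convex loss with minimizer $w^*$ and $L$-Lipschitz gradients. It states that
\[
\EE\|w_t-w^*\|^2=\OO(1/t)\qquad\text{and}\qquad \EE\|\widehat G_t-\nabla F(w_t)\|^2=\OO(1/t).
\]
The learning rates of $w_t$ and $b_t$ decay like $\gamma/t$ and $\beta/t$. With $D_A$ a bound on $\|A_t\|$, they must satisfy
\begin{equation}\label{eq:old}
\gamma>\frac1c,\qquad \beta>1+\frac{4\gamma^2L^2\sqrt{D_A^2+L^2}}{c(\gamma c-1)}+2\gamma\sqrt{D_A^2+L^2}.
\end{equation}

The difficulty is that the two errors feed each other. A poor estimate misdirects the step, and each step changes the gradient that is being estimated. The original proof, which is the only one we know of, follows this loop. It bounds the step $\|w_{t+1}-w_t\|$ through $\|\widehat G_t\|$, splits $\widehat G_t$ into the gradient and the error, and bounds the gradient through $\|w_t-w^*\|$. After a free parameter is tuned, two coupled recursions remain. A lemma on linear inequalities then supplies constants for a joint induction.

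We do not bound the step at all. If progress is measured by the loss instead of the distance to $w^*$, then the bound on the loss contains a negative multiple of $\|w_{t+1}-w_t\|^2$, and the bound on the estimation error contains a positive multiple. The two cancel in the potential
\begin{equation}\label{eq:phi}
\Phi_t=2H\big(F(w_t)-F(w^*)\big)+\|\widehat G_t-\nabla F(w_t)\|^2,\qquad H=D_A+L,
\end{equation}
and $\EE\Phi_t$ obeys the textbook recursion for Stochastic Gradient Descent (SGD).

This note makes two contributions.
\begin{itemize}
\item We prove the theorem in full with one recursion in place of a coupled pair. The argument needs no bound on $\widehat G_t$, no tuned parameter and no auxiliary system of inequalities.
\item The same argument gives explicit constants and weakens the condition on $\beta$ in \eqref{eq:old} to $\beta>1+\gamma(D_A+L)$.
\end{itemize}

Section~2 credits the ideas that we use. Section~3 recalls the algorithm and states the results, and Appendix~A proves them. The separate non-convex result of \citet{wang2025} is not treated here.

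\section{Related Work}

\subsection{Trainable Optimizers}
Learned optimizers are usually trained offline on a family of tasks \citep{andrychowicz2016}, whereas \citet{wang2025} train the optimizer during a single run. The algorithm, the assumptions and the $\OO(1/t)$ theorem are theirs. We also keep two pieces of their analysis, and we prove both. One is the decomposition \eqref{eq:identity} of the estimation error into a predictable part and noise. The other is the induction that produces the constant $D_A$ (Proposition~\ref{prop:A}). The rest of their argument is replaced.

\subsection{Variance Reduction}
Potentials that add a loss gap to a squared estimation error are well established in variance reduction. The closest work is that of \citet{gao2024}, who study proximal SGD with Polyak momentum for non-convex losses. They use a potential of the form \eqref{eq:phi} and offset the squared step lengths in the same way (their Lemmas~1, 2 and~5). The error recursion for moving averages goes back at least to \citet[Lemma~2]{wang2017}, and \citet{guo2021} apply it to ADAM-type methods. The unconstrained descent inequality that retains the negative squared step is central to the analysis of PAGE \citep{li2021}. Our Lemma~\ref{lem:descent} is a projected, strongly convex version of that inequality. It is proved by comparison with a point between the iterate and the minimizer, a device used by \citet{nesterov2013}. The final scalar recursion is classical \citep{chung1954,nemirovski2009}. Our contribution is to fit these ideas to TO, with its learned matrix, random averaging weight and projection, while keeping the whole range $\gamma>1/c$. No result of these papers is assumed below.

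\section{Convergence of Pseudo-linear TO}

\subsection{The Algorithm}
Norms are Euclidean for vectors and spectral for matrices. Let $\FF\subset\RR^d$ be compact and convex, let $\Pi_\FF$ be the Euclidean projection onto it, and let $D_w=\max_{w\in\FF}\|w\|$. Algorithm~\ref{alg:TO} is the projected method analyzed by \citet{wang2025}.

\begin{algorithm}[ht]
\caption{Pseudo-linear TO with projection \citep{wang2025}}
\label{alg:TO}
\begin{algorithmic}[1]
\REQUIRE Rates $\alpha_t,\beta_t,\gamma_t\ge0$ and initial values $w_1\in\FF$, $A_0\in\RR^{d\times d}$, $b_0\in\RR^d$.
\FOR{$t=1,2,\ldots$}
\STATE Draw a mini-batch $\BB_t$ of fixed size, uniformly and independently of the past
\STATE $g_t\gets\nabla F^{\BB_t}(w_t)$ and $r_t\gets g_t-A_{t-1}w_t-b_{t-1}$
\STATE $A_t\gets A_{t-1}+\alpha_tr_tw_t^\top$ and $b_t\gets b_{t-1}+\beta_tr_t$
\STATE $\widehat G_t\gets A_tw_t+b_t$
\STATE $w_{t+1}\gets\Pi_\FF(w_t-\gamma_t\widehat G_t)$
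\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analyses}
We use the hypotheses of \citet{wang2025} on the losses, and we need the bounds only on $\FF$.

\begin{assumption}\label{ass}
The mini-batch losses are differentiable on a neighborhood of $\FF$, and there are constants $c,L,D_V>0$ for which the following hold.
\begin{enumerate}
\item $F$ is $c$-strongly convex on $\FF$, and $\FF$ contains an unconstrained minimizer $w^*$ of $F$.
\item Every mini-batch gradient $\nabla F^\BB$ is $L$-Lipschitz on $\FF$.
\item $\EE_\BB\|\nabla F^\BB(w)-\nabla F(w)\|^2\le D_V$ for all $w\in\FF$.
\end{enumerate}
\end{assumption}

The full gradient is the average of the mini-batch gradients, so it is also $L$-Lipschitz. We therefore have the usual quadratic bounds
\begin{equation}\label{eq:quad}
\frac c2\|w'-w\|^2\le F(w')-F(w)-\langle\nabla F(w),w'-w\rangle\le\frac L2\|w'-w\|^2\qquad(w,w'\in\FF).
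\end{equation}

Condition \eqref{eq:old} refers to a bound $D_A$ on $\|A_t\|$. The next proposition supplies the same constant as Proposition~3.3 of \citet{wang2025}, and it has no other role in the proof.

\begin{proposition}\label{prop:A}
Let Assumption~\ref{ass} hold, let $\beta_t\le1$ for all $t$, and let $S_\alpha=\sum_{t\ge1}\alpha_t$ satisfy $S_\alpha D_w^2<1$. Put
\[
D_G=2LD_w+\max_\BB\|\nabla F^\BB(w^*)\|,\qquad
R=\max\left\{\|b_0\|+D_G,\ \frac{2D_G+D_w\|A_0\|}{1-S_\alpha D_w^2}\right\}.
\]
Then $\|A_t\|\le D_A:=\|A_0\|+S_\alpha D_wR$ for all $t$.
\end{proposition}

The convergence theorem holds with this constant or with any other valid bound.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg:TO} with
\[
\gamma_t=\frac{\gamma}{t+\mu},\qquad\beta_t=\frac{\beta}{t-1+\mu},\qquad\alpha_t=\frac{\alpha}{(t-1+\mu)^2},
\]
where $\alpha\ge0$ and $\mu>0$. Let $D_A$ be a constant with $\|A_t\|\le D_A$ for all $t$, put $H=D_A+L$, and suppose that
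\begin{equation}\label{eq:new}
\gamma>\frac1c,\qquad\beta>1+\gamma H,\qquad\delta:=\beta+\frac{\alpha D_w^2}{\mu}\le\mu.
\end{equation}
Then, for all $t\ge1$,
\[
\EE\|w_t-w^*\|^2\le\frac{M}{cH(t+\mu)}\qquad\text{and}\qquad\EE\|\widehat G_t-\nabla F(w_t)\|^2\le\frac{M}{t+\mu},
\]
where, with $\Phi_1$ as in \eqref{eq:phi},
\[
\rho=\min\{c\gamma,\ \beta-\gamma H\}>1,\qquad M=\max\left\{(1+\mu)\,\EE\Phi_1,\ \frac{\delta^2D_V}{\rho-1}\right\}.
\]
\end{theorem}

This contains Theorem~3.4 of \citet{wang2025}. That theorem uses the same schedules and assumes \eqref{eq:old}, $\delta<\mu$, $S_\alpha D_w^2<1$ and $\alpha_1,\beta_1,\gamma_1<1$. Under these hypotheses Proposition~\ref{prop:A} applies, and \eqref{eq:new} holds because $H\le2\sqrt{D_A^2+L^2}$. Their conclusion follows with $M_1=M/(cH)$ and $M_2=M$. The middle term of \eqref{eq:old}, which exceeds $2(L/c)^2\gamma H$ and diverges as $\gamma\downarrow1/c$, is not needed.

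\section{Conclusion}
The convergence of pseudo-linear TO and its variance reduction are both consequences of the decay of one potential. The decrease of the loss along a step pays for the estimation error that the step creates, so the step never has to be estimated. This gives the theorem of Wang and Klabjan by a shorter argument, with explicit constants and for a wider range of learning rates.

\appendix
\section{Proofs}

\subsection{Technical Lemma}

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass} hold and write $\Delta(w)=F(w)-F(w^*)$. For $w\in\FF$, $e\in\RR^d$ and $0<\eta\le1/L$, the point $w^+=\Pi_\FF\big(w-\eta(\nabla F(w)+e)\big)$ satisfies
\[
2\Delta(w^+)\le2(1-c\eta)\Delta(w)+\eta\|e\|^2-\Big(\frac1\eta-L\Big)\|w^+-w\|^2.
\]
\end{lemma}

\begin{proof}
Put $G=\nabla F(w)$, $s=w^+-w$ and $x=w-w^*$. The point $v=w-c\eta x$ lies on the segment $[w,w^*]\subset\FF$. Indeed, this is trivial if $x=0$, and otherwise \eqref{eq:quad} gives $c\le L$, so $c\eta\le1$. Let $q=w^+-v=s+c\eta x$. The optimality condition of the projection, tested at $v$, is $\langle s+\eta G+\eta e,\,q\rangle\le0$. Since $-2\langle\eta e,q\rangle\le\eta^2\|e\|^2+\|q\|^2$ and $q-s=c\eta x$, it gives
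\[
2\eta\langle G,q\rangle\le\eta^2\|e\|^2+\|q\|^2-2\langle s,q\rangle=\eta^2\|e\|^2+c^2\eta^2\|x\|^2-\|s\|^2.
\]
On the other hand, the upper bound of \eqref{eq:quad} at $w'=w^+$ and the lower bound at $w'=w^*$ give
\[
\langle G,q\rangle=\langle G,s\rangle+c\eta\langle G,x\rangle
\ge\Delta(w^+)-\Delta(w)-\frac L2\|s\|^2+c\eta\Big(\Delta(w)+\frac c2\|x\|^2\Big).
\]
Insert the second display into the first. The terms in $\|x\|^2$ cancel, and division by $\eta$ gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:A}}

\begin{proof}
Lipschitz continuity gives $\|g_t\|\le D_G$. We show by induction that
\[
\|A_t\|\le\|A_0\|+D_wR\sum_{k=1}^t\alpha_k\qquad\text{and}\qquad\|b_t\|\le R-D_G.
\]
Both bounds hold for $t=0$. For $t\ge1$, write the updates as
\[
A_t=A_{t-1}(I-\alpha_tw_tw_t^\top)+\alpha_t(g_t-b_{t-1})w_t^\top,\qquad
b_t=(1-\beta_t)b_{t-1}+\beta_t(g_t-A_{t-1}w_t).
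\]
Since $\alpha_t\|w_t\|^2\le1$, we have $\|I-\alpha_tw_tw_t^\top\|\le1$, so $\|A_t\|\le\|A_{t-1}\|+\alpha_tRD_w$. By the choice of $R$, we also have $\|g_t-A_{t-1}w_t\|\le D_G+D_wD_A\le R-D_G$. Thus $b_t$ is a convex combination of two vectors of norm at most $R-D_G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $G_t=\nabla F(w_t)$, $e_t=\widehat G_t-G_t$ and $\Delta_t=F(w_t)-F(w^*)$, so that $\Phi_t=2H\Delta_t+\|e_t\|^2$. Fix $t\ge1$ and put $n=t+\mu$, $s=w_{t+1}-w_t$ and $\theta=\beta_{t+1}+\alpha_{t+1}\|w_{t+1}\|^2$. By \eqref{eq:new},
\begin{equation}\label{eq:order}
0<L\gamma_t\le H\gamma_t\le\beta_{t+1}\le\theta\le\delta/n<1.
\end{equation}

\emph{The loss.} Lemma~\ref{lem:descent} with $w=w_t$, $e=e_t$ and $\eta=\gamma_t$ gives
\begin{equation}\label{eq:loss}
2\Delta_{t+1}\le2(1-c\gamma_t)\Delta_t+\gamma_t\|e_t\|^2-\Big(\frac1{\gamma_t}-L\Big)\|s\|^2.
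\end{equation}

\emph{The estimate.} The updates give $\widehat G_{t+1}=A_tw_{t+1}+b_t+\theta r_{t+1}=(1-\theta)(\widehat G_t+A_ts)+\theta g_{t+1}$. Hence
\begin{equation}\label{eq:identity}
e_{t+1}=(1-\theta)(e_t+u)+\theta(g_{t+1}-G_{t+1}),
\end{equation}
where $u=A_ts+G_t-G_{t+1}$ has norm at most $H\|s\|$. Let $\EE_t$ denote expectation given $\BB_1,\ldots,\BB_t$. These batches determine everything on the right of \eqref{eq:identity} except $g_{t+1}$, and $\EE_tg_{t+1}=G_{t+1}$. The cross term therefore vanishes, and
\begin{align}
\EE_t\|e_{t+1}\|^2
&\le(1-\beta_{t+1})^2\|e_t+u\|^2+\frac{\delta^2D_V}{n^2}\nonumber\\
&\le(1-\beta_{t+1})^2\left(\frac{\|e_t\|^2}{1-\beta_{t+1}}+\frac{H^2\|s\|^2}{\beta_{t+1}}\right)+\frac{\delta^2D_V}{n^2}\nonumber\\
&\le(1-\beta_{t+1})\|e_t\|^2+H\Big(\frac1{\gamma_t}-L\Big)\|s\|^2+\frac{\delta^2D_V}{n^2}.\label{eq:error}
\end{align}
The second line uses the convexity of $\|\cdot\|^2$. The third uses $(1-\beta_{t+1})^2\le1-L\gamma_t$ and $H/\beta_{t+1}\le1/\gamma_t$, both of which follow from \eqref{eq:order}.

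\emph{The sum.} Add $H$ times \eqref{eq:loss} to \eqref{eq:error}. The terms in $\|s\|^2$ cancel, leaving
\begin{align*}
\EE_t\Phi_{t+1}
&\le\Big(1-\frac{c\gamma}n\Big)2H\Delta_t+\Big(1-\frac{\beta-\gamma H}n\Big)\|e_t\|^2+\frac{\delta^2D_V}{n^2}\\
&\le\Big(1-\frac\rho n\Big)\Phi_t+\frac{(\rho-1)M}{n^2}.
\end{align*}
Here $1-\rho/n>0$, because $\rho\le\beta\le\mu$. So if $\EE\Phi_t\le M/n$, then
\[
\EE\Phi_{t+1}\le\frac{(n-\rho)M+(\rho-1)M}{n^2}=\frac{(n-1)M}{n^2}\le\frac M{n+1}.
\]
Since $\EE\Phi_1\le M/(1+\mu)$, induction gives $\EE\Phi_t\le M/(t+\mu)$ for all $t\ge1$. Finally, \eqref{eq:quad} and $\nabla F(w^*)=0$ give $\Phi_t\ge cH\|w_t-w^*\|^2+\|e_t\|^2$, which proves both bounds.
\end{proof}

\end{document}
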